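\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb Z}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Li}{\operatorname{Li}_2}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\begin{document}

\title{The Inverse Simpson Problem in Whole Numbers\\
(Counting the tables that cannot be split into two ties)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If fractional subjects are allowed, a comparison of two treatments can
always be divided into two classes in each of which the treatments do
exactly equally well. We determine how often this fails when all eight
cell counts must be positive integers. Among all $2\times2$ tables with
at most $N$ subjects, the proportion of failures is asymptotic to
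$C/\sqrt{\log N}$, where $C\approx2.87$ is an explicit Euler product.
The same argument gives an asymptotic count of the atoms among
nonsingular nonnegative integer $2\times2$ matrices. A different
asymptotic formula, involving the dilogarithm, holds when the success
rates and the allocation are confined to a fixed compact box in which
each diagonal cell exceeds each off-diagonal cell. With three classes,
the proportion of failures is $O(N^{-1/4})$.
\end{abstract}

\section{Introduction}

A manufacturer whose drug has lost a trial may be content with a draw.
It would be enough to show that the patients were of two kinds, and that
for each kind the choice of drug made no difference. Table 1 does this
for a drug $B$ that has lost by 40 cures to 60.

\begin{table}[htbp]
\caption{A Defeat Written as Two Ties}
\begin{center}
\begin{tabular}{l c c c}
&Class 1&Class 2&Total\\
$A$ successes&48&12&60\\
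$A$ failures&16&24&40\\
$B$ successes&12&28&40\\
$B$ failures&4&56&60\\
\multicolumn{4}{c}{$48/64=12/16$ and $12/36=28/84$}
\end{tabular}
\end{center}
\end{table}

Had the totals been $61,39,40,61$, no such table with positive entries
would have existed. How common is this?

That pooling can create or conceal an association is classical [1], and
the subdivisions of a given table that show the paradox have been
studied in [2] [3]. Percus and Percus [4] named the deliberate search
for them the inverse Simpson paradox. Their basic construction,
Eqs.~(2.1)--(2.3) of [4], splits any table into two ties, with a
two-parameter family of real solutions. Our purpose is to find how far
that construction extends to whole patients.

The question turns out to be one of factoring matrices. Factorization of
nonnegative integer matrices has a literature of its own [5] [6] [7], in
which several families of unfactorable matrices, or atoms, have been
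identified. The authors of [6] note that the status of most matrices is
unknown. Bacher [8] counted the matrices of given determinant that
satisfy one necessary condition for being an atom. We know of no
published asymptotic count of the atoms themselves.

We obtain such a count, both for the tables that cannot be split and for
the atoms, in Theorem 1. Theorem 2 is its counterpart for a fixed range
of success rates and allocations with dominant diagonal, and Theorem 3
shows what a third class achieves. All three concern exact ties.

\section{Inverse Simpson in Whole Numbers}

A \emph{table} is a matrix of positive integers
\[
M=\begin{pmatrix}a&b\\c&d\end{pmatrix}
 =\begin{pmatrix}S_A&F_A\\S_B&F_B\end{pmatrix}.
\]
It has size $|M|=a+b+c+d$, determinant $D=ad-bc$, odds ratio
$\theta=ad/bc$, success rates $P_A=a/(a+b)$ and $P_B=c/(c+d)$, and
allocation $\gamma=(a+b)/|M|$. We use the same notation for positive
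real matrices. There are $\binom N4$ tables of size at most $N$.

A table is a \emph{tie} if $D=0$. It is \emph{rigid} if it is not the
sum of two ties. Positivity excludes the transparent device of putting
all successes in one class and all failures in the other.

A tie is a positive integer column times a positive integer row. Hence
$M$ fails to be rigid exactly when
\[
M=UV\quad\text{for two tables }U,V.\tag{2.1}
\]
Exchanging the rows of $M$ changes the sign of $D$, and only $O(N^3)$
tables of size at most $N$ have $D=0$. So we take $D>0$, and number the
classes so that $\det U,\det V>0$.

Let $C_1(M)$ be the open cone between $(1,0)$ and $(a,b)$, and $C_2(M)$
that between $(c,d)$ and $(0,1)$. Eq.~(2.1) says that the rows of $V$
lie in these cones and generate a lattice containing the rows of $M$.
Thus
\[
\begin{gathered}
M\text{ is rigid if and only if no lattice }L\text{ with }
\Z^2M\subseteq L\subseteq\Z^2\\
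\text{has a basis in }C_1(M)\times C_2(M).
\end{gathered}\tag{2.2}
\]
The index of $L$ in $\Z^2$ is $\det V$.

Call $M$ \emph{balanced} if $\min(a,d)>\max(b,c)$; this is the condition
studied in [8]. For a balanced table, $\det V=1$ is impossible. Indeed,
$(1,1)$ lies between the rows of $M$, and so would be a positive integer
combination of the two positive rows of $V$. By transposition,
$\det U=1$ is impossible too. In particular a balanced table of prime
determinant is rigid (compare [5] [6]). This explains the example
$\mat{61}{39}{40}{61}$, whose determinant is the prime $2161$.

An \emph{atom} is a nonsingular nonnegative integer matrix, other than a
permutation matrix, that is not the product of two such matrices. Call a
table \emph{coprime} if each row and each column has coprime entries.
For tables with $D>0$,
\[
\text{atom}\iff\text{balanced, coprime and rigid}.\tag{2.3}
\]
To see this, note that a common divisor in a row or column gives a
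diagonal factor. In an unbalanced table one row or column dominates the
other, which gives a factor $\mat1101$ or $\mat1011$. Conversely, let
$M=UV$ have the three properties, with $U,V$ nonnegative and, as we may
assume, of positive determinant. By rigidity one factor is triangular,
and by symmetry we may take $V=\mat x0zw$. Coprimality gives $w=1$,
balance then gives $z=0$, and coprimality gives $x=1$.

\section{A Random Prototype}

We first ask what (2.2) becomes when $\Z^2$ is replaced by a random
lattice. Give $G=SL_2(\mathbb R)$ the Haar measure
$dg=\zeta(2)^{-1}da\,db\,dc/|a|$. The lattices $\Z^2g$ then form a
probability space. By Siegel's mean value theorem [9], the expected
number of bases in a set $E\subset G$ is $\vol E$, and the expected
number of primitive vectors in a plane set is its area divided by
$\zeta(2)$.

The \emph{type} of a pair of lattices $\Lambda\supseteq\Lambda'$ is the
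group
\[
H=\Lambda/\Lambda'\cong\Z/j\times\Z/jn .
\]
The type of $M$ is that of $\Z^2\supseteq\Z^2M$, so that $|H|=D$. A
lattice has $\psi_H=\psi(n)=n\prod_{p\mid n}(1+1/p)$ sublattices of type
$H$, and $\sum_{|H|=D}\psi_H=\sigma(D)$, the sum of the divisors of $D$.

Up to scale, the pairs of type $H$ form one $G$-orbit, a copy of
$\Gamma_0(n)\backslash G$. It carries a unique invariant probability. A
random pair can therefore be produced by choosing either member at
random, and then the other uniformly.

Let $s_H(\theta)$ be the probability that some lattice between the
members of a random pair, these included, has a basis in
$C_1\times C_2$. By invariance it depends only on the cross ratio of the
four boundary rays, which for $C_1(M),C_2(M)$ is $\theta$. It is
nonincreasing in $\theta$. Write $\rho(\theta)$ for its value when $H$
is trivial. In Appendix A we find
\[
\rho(\theta)=\frac3{\pi^2}\left[2\Li(1/\theta)
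 +\log\theta\,\log\frac{\theta}{\theta-1}\right],\tag{3.1}
\]
which decreases strictly from 1 to 0 on $(1,\infty)$. We also find that,
for fixed $H$ and $\theta\to\infty$,
\[
s_H(\theta)\sim h(H)\rho(\theta),\qquad
h(H)=j\prod_{p^k\|n}\Big(1+k\,\frac{p-1}{p+1}\Big).\tag{3.2}
\]

To reach large $H$ we adjoin one prime at a time, a device familiar from
work on random subset sums and on divisors [10] [11]. For $p\nmid|H|$,
the Hecke operator $\mathsf T_p$ averages a function of
$(\Lambda,\Lambda')$ over the pairs
$(\Lambda_1,\Lambda_1\cap\Lambda')$, where $\Lambda_1$ runs through the
$p+1$ sublattices of index $p$ in $\Lambda$. It preserves means. We need
the following consequence of the Gelbart--Jacquet bound [12] (see [13]).
On the functions of mean zero in $L^2(\Gamma_0(n)\backslash G)$, for
every $n$ prime to $p$,
\[
\|\mathsf T_p\|\le\lambda_p:=\frac{p^{3/4}+p^{1/4}}{p+1}.\tag{3.3}
\]
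Note that $\lambda_p\le2p^{-1/4}$ and $\sup_p\lambda_p<1$.

A random pair of type $H\times\Z/p$ has the form
$(\Lambda,\Lambda_1\cap\Lambda')$. Its intermediate lattices are those
of $(\Lambda,\Lambda')$ together with those of
$(\Lambda_1,\Lambda_1\cap\Lambda')$. Put $s=s_H$ and
$s'=s_{H\times\Z/p}$, and let $f$ be the indicator of failure for type
$H$. Then
\[
1-s'=\langle f,\mathsf T_pf\rangle\le(1-s)^2+\lambda_ps(1-s).
\]
Together with the union bound, this gives
\[
\begin{gathered}
s'\le2s,\qquad 1-s'\le(1-s)\big(1-(1-\lambda_p)s\big),\\
\frac{s'}{1-s'}\ge(2-\lambda_p)\frac{s}{1-s}.
\end{gathered}\tag{3.4}
\]
We also have
\[
s_H\ge s_{H'}\quad\text{if $H'$ is a quotient of $H$},\tag{3.5}
\]
since a uniformly chosen intermediate $L$ with $\Lambda/L\cong H'$ makes
$(\Lambda,L)$ a random pair of type $H'$.

Now let $H=H_0\times\Z/q_1\cdots q_r$, with distinct primes $q_i>y$ not
dividing $|H_0|$. A pair of type $H$ is uniquely of the form
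$(\Lambda,\Lambda'\cap\Lambda_1\cap\dots\cap\Lambda_r)$, with $\Lambda'$
of type $H_0$ and $\Lambda_i$ of index $q_i$. For
$I\subseteq[r]=\{1,\dots,r\}$ put
\[
\Lambda_I=\Lambda\cap\bigcap_{i\in I}\Lambda_i,\qquad
X_I=(\Lambda_I,\Lambda_I\cap\Lambda').
\]
Each $X_I$ is a pair of type $H_0$. An intermediate lattice $L$ belongs
to exactly one of them, the one with
$I=\{i:q_i\text{ divides }[\Lambda:L]\}$.

These $2^r$ pairs are jointly almost independent. For any measurable
functions $f_I$ with values in $[0,1]$,
\[
\Big|E\prod_If_I(X_I)-\prod_IEf_I\Big|\le(2^r-1)\,2y^{-1/4}.\tag{3.6}
\]
To prove this, regard
\[
f=\prod_{I\subseteq[r-1]}f_I(X_I),\qquad
f'=\prod_{I\subseteq[r-1]}f_{I\cup\{r\}}(X_I)
\]
as functions of a pair of type $H_0\times\Z/q_1\cdots q_{r-1}$. The
expectation of the product in (3.6) is
$\langle f,\mathsf T_{q_r}f'\rangle$, which is within $2y^{-1/4}$ of
$Ef\,Ef'$. Induction on $r$, applied to $f$ and to $f'$, finishes the
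proof.

\section{Frequency of Rigid Tables}

We return to actual tables. Write $\ell=\log N$, $\ell_2=\log\ell$,
$\ell_3=\log\ell_2$ and $\ell_4=\log\ell_3$. Let $\K$ be the set of
$g\in G$ with all entries in $[1/\ell,\ell]$, and call $M$
\emph{regular} if $\bar M=M/\sqrt D$ lies in $\K$.

A table of size at most $N$ is regular if all its cells are at least
$N/\ell$ and $D\ge N^2/\ell^2$. Given $a\ge N/\ell$, $b$ and $c$, the
condition $0<D<N^2/\ell^2$ confines $d$ to an interval of length at most
$N/\ell$. So the irregular tables number $O(N^4/\ell)$. The same bound
holds for the volume of the irregular real matrices.

Take $y=\ell^{40J}$, with $J$ a large absolute constant. For a type $H$
of order $D$, let $q_1,\dots,q_r$ be the primes above $y$ that divide
$D$ exactly once, and write
\[
H=H_0\times\Z/q_1\cdots q_r,\qquad m=|H_0|,\qquad
\Phi_H=(1-s_{H_0})^{\max(2^r-2,\,0)}.
\]
A factorization (2.1) is \emph{inner} if each of $\det U$ and $\det V$
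is divisible by some $q_i$. The inner factorizations come from the
$2^r-2$ pairs $X_I$ with $I\ne\emptyset,[r]$. The two remaining pairs
can be used to prescribe the position of $M$.

Let $\Omega$ be the set of positive real matrices with $D>0$ and size at
most $N$. It may be restricted further by any of these conditions:
\begin{enumerate}
\item[a)] the matrix is balanced;
\item[b)] $\theta\ge\ell^{0.26}$;
\item[c)] $(P_A,P_B,\gamma)$ lies in a fixed closed box in $(0,1)^3$ on
which $P_A>P_B$.
\end{enumerate}
Put $\Omega_D=\{g\in\K:\sqrt D\,g\in\Omega\}$. We show in Appendix B
that the number of regular tables in $\Omega$ with no inner
factorization is
\[
\sum_H\psi_H\int_{\Omega_{|H|}}\Phi_H(\theta(g))\,dg
 +O(N^4\ell^{-2}).\tag{4.1}
\]
This remains true when the count and the sum are restricted to any set
of types. It also holds for coprime tables, with $\psi_H$ replaced by
$\psi_H^*=\psi_H\chi(H)^2$. Here $\chi(H)=\prod_{p\mid D}(p-1)/(p+1)$
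if $H$ is cyclic, and $\chi(H)=0$ otherwise. The same appendix shows
that under b), only $o(N^4/\sqrt\ell)$ regular tables have a
factorization that is not inner.

One can now guess the answer. By (3.2), $\Phi_H$ should be about
$e^{-h(H)\rho}$. Over all tables, $\rho$ has a finite positive density
at 0, so integration leaves a multiple of $1/h(H)$. This multiplicative
function is close to $1/2$ at primes, and its mean therefore decays like
$\ell^{-1/2}$. Appendix C makes the calculation rigorous, with the
following outcome.

\begin{theorem}
As $N\to\infty$, the number of rigid tables of size at most $N$ and the
number of atoms of size at most $N$, with either sign of the
determinant, are asymptotic respectively to
\[
\frac{C}{\sqrt{\log N}}\binom N4\qquad\text{and}\qquad
\frac{C^*}{\sqrt{\log N}}\binom N4 .\tag{4.2}
\]
With $e_p=\sum_{k\ge1}p^{-k-1}/(p+1+k(p-1))$, the constants are
\[
\begin{aligned}
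C&=\sqrt{8/\pi}\;\zeta(5)\prod_p(1-1/p)^{1/2}\big(1+(p+1)^2e_p\big),\\
C^*&=\sqrt{8/\pi}\;\prod_p(1-1/p)^{1/2}\big(1+(p-1)^2e_p\big).
\end{aligned}\tag{4.3}
\]
\end{theorem}

Numerically, $C\approx2.87$ and $C^*\approx1.02$.

\section{Realizations with Two and Three Classes}

The main term in (4.2) comes from tables whose odds ratio grows with
$N$. An analyst is more likely to face success rates in some moderate
range. In that case (4.1) is dominated by determinants with very few
prime factors, all of them large. The evaluation is in Appendix D.

\begin{theorem}
Fix a closed box $\mathcal R\subset(0,1)^3$ of values of
$(P_A,P_B,\gamma)$, with nonempty interior, all of whose points describe
balanced matrices. Among the tables of size at most $N$ with parameters
in $\mathcal R$, the proportion that are rigid and the proportion that
are atoms are both asymptotic to
\[
\frac{3}{\pi^2\log N}\left\langle\sum_{r\ge1}
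\frac{(\log\log N)^{r-1}}{(r-1)!}\big(1-\rho(\theta)\big)^{2^r-2}
\right\rangle.\tag{5.1}
\]
Here $\rho$ is given by (3.1), and the brackets denote the average over
$\mathcal R$ with weight $\gamma(1-\gamma)$. The quantity (5.1) equals
\[
\frac1{\log N}\exp\Big(\frac{\ell_3\ell_4}{\log2}
 +O_{\mathcal R}(\ell_3)\Big).\tag{5.2}
\]
\end{theorem}

The term $r=1$ counts the prime determinants of Section 2. By (5.2),
these evident examples form a vanishing fraction of the rigid tables in
the box.

Our manufacturer, faced with the rigid totals $61,39,40,61$, can still
introduce a third class, as in Table 2.

\begin{table}[htbp]
\caption{A Rigid Table Written as Three Ties}
\begin{center}
\begin{tabular}{l c c c c}
&Class 1&Class 2&Class 3&Total\\
$A$ successes&39&18&4&61\\
$A$ failures&13&18&8&39\\
$B$ successes&6&9&25&40\\
$B$ failures&2&9&50&61\\
Common success rate&$3/4$&$1/2$&$1/3$&
\end{tabular}
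\end{center}
\end{table}

This remedy does not depend on the factors of $D$.

\begin{theorem}
A table of size at most $N$ whose cells are all at least
$3\lceil N^{1/4}\rceil^3$ is a sum of three ties. Hence all but a
proportion $O(N^{-1/4})$ of the tables of size at most $N$ are such
sums.
\end{theorem}

\begin{proof}
Put $k=\lceil N^{1/4}\rceil\ge2$. It suffices to write each row $(S,F)$
as
\[
u(k,1)+v(k+1,1)+w(1,k)
\]
with positive integers $u,v,w$. Let $w$ be the least integer for which
$v=S-kF+(k^2-1)w$ is positive. Then $v<k^2$, and $w\ge1$ because $kF>S$.
Moreover
\[
(k^2-1)(F-kw)=kS-F-kv\ge3k^4-k^4-k^3>k^4 .
\]
So $u=F-kw-v$ is positive, and these $u,v,w$ give the row.
\end{proof}

\section{Concluding Remarks}

The two-class construction of [4] can be carried out in whole numbers
for almost all large tables. The exceptional proportion, however, falls
only as $C/\sqrt{\log N}$, and no better method of splitting can reduce
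it. A third class turns this logarithmic rate into a power of $N$.

Formulas (4.2) and (5.1) are limit statements, and we do not claim that
they are accurate at the size of a real trial. They count tables with
both arm sizes free. Equal arms, for which $D=(a+b)(a-c)$ factors
automatically, would need a separate count. Finally, rigidity rules out
exact ties only. It does not rule out approximate ties or strict
reversals.

\appendix
\section{Evaluation of (3.1) and (3.2)}

For (3.1), let $C_1$ and $C_2$ consist of the positive vectors with
slopes in $(0,1)$ and $(\theta,\infty)$. Suppose that a lattice of
covolume 1 has a basis $(v_1,v_2)\in C_1\times C_2$. If
$v_1+v_2\in C_i$, replace $v_i$ by this sum, and repeat. The process
stops, because the determinant stays 1 while the sine of the angle stays
bounded below. So there is such a basis for which $w=v_1+v_2$ has slope
in $[1,\theta]$.

This basis is unique. Every positive lattice vector with slope in
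$[1,\theta]$ is a positive integer combination of $v_1,v_2$, so $w$ is
the one with least coordinate sum. Any second basis of this kind is
therefore $(v_1+nw,v_2-nw)$, and positivity forces $n=0$.

Hence $\rho$ is the volume of the set of these bases. Let $t_1,t,t_2$ be
the slopes of $v_1=(a,b)$, $w$ and $v_2=(c,d)$. From $ac(t_2-t_1)=1$ and
$c/a=(t-t_1)/(t_2-t)$ we get
\[
dg=\frac3{\pi^2}\,\frac{dt_1\,dt\,dt_2}{(t_2-t_1)(t-t_1)(t_2-t)} .
\]
Integration over $0<t_1<1$ and $t_2>\theta$ gives
\[
\frac{\pi^2}3\rho=\int_1^\theta\left[
\frac{\log\frac{\theta-1}{\theta-t}}{t-1}
+\frac{\log\frac{\theta-1}{t-1}}{\theta-t}
-\frac{\log\frac{\theta}{\theta-t}}{t}
-\frac{\log\frac{\theta}{t}}{\theta-t}\right]dt .
\]
The four fractions integrate to $\zeta(2)$, $\zeta(2)$,
$\zeta(2)-\Li(1/\theta)$ and $\Li(1-1/\theta)$. Euler's relation
$\Li(x)+\Li(1-x)=\zeta(2)-\log x\log(1-x)$ now yields (3.1). Essentially
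this integral occurs in Bridgeman's work on hyperbolic surfaces [14].

For (3.2), put $\epsilon=\theta^{-1/2}$, and let the cones have slopes
in $(0,\epsilon)$ and $(1/\epsilon,\infty)$. Scale $\Lambda$ to covolume
1. Call $v_1=(a,b)\in C_1$, $v_2=(c,d)\in C_2$ a \emph{witness} if both
are primitive in $\Lambda$ and $L=\Z v_1+\Z v_2$ contains $\Lambda'$.
Replacing vectors by the primitive ones on their rays only enlarges $L$.
So $s_H$ is the probability that a witness exists. For a witness,
$\Lambda/L$ is cyclic, and its order $e$ satisfies
$(1-\epsilon^2)ad\le e\le|H|$.

If $a>\epsilon^{-1/2}$, then $d=O_H(\epsilon^{1/2})$, and $v_2$ lies in
a triangle of area $O_H(\epsilon^2)$. This has probability
$O_H(1/\theta)$, and the case $d>\epsilon^{-1/2}$ is symmetric. There is
at most one witness with $a,d\le\epsilon^{-1/2}$, since two such vectors
in the same cone have determinant less than 1 in absolute value. It
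remains to find the expected number of these short witnesses.

The integer matrices with primitive rows and determinant $e$ form the
$\varphi(e)$ cosets $\mat10ie SL_2(\Z)$, $i\in(\Z/e)^\times$. Each coset
contributes an expected number of short pairs in $C_1\times C_2$ equal to
\[
\vol\{g:\ 0<b<\epsilon a,\ 0<c<\epsilon d,\ a,d\le(e\epsilon)^{-1/2}\}
=\frac{\epsilon^2}{\zeta(2)}\Big(\log\frac1\epsilon+O_e(1)\Big),
\]
because $ad=1+O(\epsilon^2)$ on this set. By (3.1) this is
$\rho(\theta)+O_e(1/\theta)$.

If $H$ has $n_e$ elements of order $e$, then by duality it has
$n_e/\varphi(e)$ subgroups with quotient $\Z/e$. A given $L$ of type
$\Z/e$ therefore contains $\Lambda'$ with probability
$n_e/(\varphi(e)\psi(e))$. Consequently
\[
s_H(\theta)=\rho(\theta)\sum_e\frac{n_e}{\psi(e)}+O_H(1/\theta).
\]
The sum is multiplicative in $H$. For $H=\Z/p^i\times\Z/p^{i+k}$, the
orders up to $p^i$ contribute $p^i$ in all, and each of the $k$ higher
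orders contributes $p^i(p-1)/(p+1)$. This proves (3.2).

\section{Derivation of (4.1)}

Put $\eta=\ell^{-J}$ and $Y=\exp(\ell_2^3)$. In this appendix
$\varepsilon$ denotes a quantity $\eta\,\ell^{O(1)}$, with exponent
independent of $J$. It may grow from one occurrence to the next.

\medskip\noindent\emph{Negligible types.}
If $m>Y$, then either $p^2\mid D$ for some $p>y$, or $D$ has a divisor
above $Y$ composed of primes at most $y$. The proportion of such
$D\le N^2$ is at most
\[
\frac1{y-1}+Y^{-1/\log y}\prod_{p\le y}\big(1-p^{-1+1/\log y}\big)^{-1}
\ll\frac1y .
\]
Two bases in $\K$ of the same lattice differ by an integer matrix with
entries $O(\ell^2)$. So there are at most $\psi_H\ell^{O(1)}$ regular
tables of type $H$. Also $\vol\K\le\ell^{O(1)}$ and
$\sigma(D)\ll N^2\ell$. Types with $m>Y$ thus account for
$O(N^4\ell^{-2})$ regular tables, and for $O(N^4\ell^{-2})$ of the sum
in (4.1). The same is true of types with $r=0$, since for them either
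$m>Y$ or $D\le Y$.

\medskip\noindent\emph{Smoothing.}
Fix $H$ with $r\ge1$, and let $\mathcal S$ be the set of tables of type
$H$, with $D>0$, that have no inner factorization. Let $\U$ consist of
the elements of $G$ whose entries are within $\eta$ of those of the
identity. Then $\U=\U^{-1}$ and $\vol\U\asymp\eta^3$. Define
\[
W(g)=(\vol\U)^{-2}\sum_{M\in\mathcal S}\vol\{u\in\U:\bar Mu\in g\U\}.
\]
The contribution of each $M$ has integral 1 over $G$ and is supported on
$\bar M\U\U$. Hence
\[
\int_{\Omega_D^-}W\le\#\{M\in\mathcal S:\bar M\in\Omega_D\}
\le\int_{\Omega_D^+}W,\tag{B.1}
\]
where $\Omega_D^+=\Omega_D\U\U$ and
$\Omega_D^-=\{g:g\U\U\subseteq\Omega_D\}$. Both lie in the set $\K'$ of
$g$ with entries in $[1/(2\ell),2\ell]$.

Use coordinates $a,b,c$ on $\K'$, with $d=(1+bc)/a$. Each of
\[
a,\ b,\ c,\ d,\ |g|,\ a-b,\ a-c,\ d-b,\ d-c,\ \theta=1+1/(bc)
\]
is monotone in one coordinate, with derivative at least $\ell^{-O(1)}$
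in absolute value. So each is within $\varepsilon$ of a given value only
on a set of volume at most $\varepsilon$. Condition c) defines a fixed
compact set with piecewise smooth boundary. It follows that
$\vol(\Omega_D^+\setminus\Omega_D^-)\le\varepsilon$. Since $\Phi_H$ is
monotone with values in $[0,1]$, integration over its level sets also
gives
\[
\int_{\K'}\big[\Phi_H(\theta+\varepsilon)-\Phi_H(\theta-\varepsilon)\big]
\,dg\le\varepsilon.\tag{B.2}
\]

\medskip\noindent\emph{Evaluation of $W$.}
Let $g\in\K'$. A lattice has at most one basis in $g\U$, since two would
differ by an integer matrix within $\varepsilon$ of the identity. The
same holds for $\U$. For a random pair $(\Lambda,\Lambda'')$ of type
$H$, with $\Lambda$ of covolume 1, consider the events
\[
\Lambda=\Z^2u\ \text{ for some }u\in\U,\qquad
D^{-1/2}\Lambda''\text{ has a basis in }g\U .\tag{B.3}
\]
The first depends only on $X_\emptyset$ and the second only on
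$X_{[r]}$. Each has probability $\vol\U$. When both occur, the second
basis is $\bar Mu$ for a unique integer matrix $M$ of type $H$. This $M$
is positive, because $\bar M$ is within $\varepsilon$ of $g$. Thus
$(\vol\U)^2W(g)/\psi_H$ is the probability that (B.3) holds and
$M\in\mathcal S$.

By (2.2), $M\in\mathcal S$ means that no lattice of any $X_I$,
$I\ne\emptyset,[r]$, has a basis in $C_1(M)u\times C_2(M)u$. The
boundary rays of these cones are within angle $\varepsilon$ of those of
$C_1(g),C_2(g)$, which are at least $\ell^{-O(1)}$ apart. So the cones
contain one pair of cones, and are contained in another, that depend on
$g$ alone and have cross ratios within $\varepsilon$ of $\theta(g)$.
Apply (3.6) to each of these fixed pairs. Since
$y^{-1/4}(\vol\U)^{-2}\ll\eta^4$, we obtain
\[
\Phi_H(\theta(g)-\varepsilon)-2^r\varepsilon\le W(g)/\psi_H
\le\Phi_H(\theta(g)+\varepsilon)+2^r\varepsilon .
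\]
By (B.1) and (B.2), the error in (4.1) due to type $H$ is at most
$2^r\psi_H\varepsilon$. Finally
$\sum_{D\le N^2}2^r\sigma(D)\ll N^4\ell^2$. For large $J$ this proves
(4.1), for any set of types.

\medskip\noindent\emph{Coprime tables.}
A prime dividing a row or column divides $D$. Only $O(N^4/y)$ tables
have such a prime above $y$, so it suffices to impose coprimality at the
primes $p\mid m$. This forces $H_0$ to be cyclic.

Neither column of $M$ is divisible by $p$ exactly when the image of
$\Lambda'$ in $\Lambda/p\Lambda$, which is a line, contains neither
vector of the basis $u$. Neither row is divisible by $p$ exactly when
the line $(p\Lambda_{[r]}\cap\Lambda'')/p\Lambda''$ contains neither
vector of the basis $Mu$. These are conditions on $X_\emptyset$ and on
$X_{[r]}$ respectively. In each case, given the lattice that carries the
basis, the line is uniform among $p+1$ possibilities, independently for
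different $p$.

We add these conditions to the two events (B.3), whose probabilities
become $\chi(H_0)\vol\U$. The argument is otherwise unchanged, and
$\chi(H_0)=\chi(H)+O(r/y)$.

\medskip\noindent\emph{Factorizations that are not inner.}
Let $\theta(M)\ge t=\ell^{0.26}$ and $m\le Y$. In such a factorization
one determinant divides $m$, and by transposition we may assume
$\det V\le Y$. The rows of $M$ lie between those of $V$, so
$\theta(V)\ge t$. Likewise $\theta(U)\ge t$.

If $V$ has row sums $\nu_1,\nu_2$, the entries in column $i$ of $U$ are
at most $N/\nu_i$, and $u_{12}u_{21}\le N^2/(t\nu_1\nu_2)$. Comparison
with a volume leaves at most $N^4(\nu_1\nu_2)^{-2}(1+\log t)/t$ choices
of $U$. Put $n=v_{11}v_{22}$. Then $n\le\nu_1\nu_2$, $n\le2Y$ and
$v_{12}v_{21}\le n/t$. With $\tau$ the divisor function, the number of
products $UV$ is therefore
\[
\ll\frac{N^4\log t}{t}\sum_{n\le2Y}\frac{\tau(n)}{n^2}\cdot
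\frac{n(1+\log n)}t\ll\frac{N^4\ell_2^{10}}{\ell^{0.52}}
=o(N^4/\sqrt\ell).\tag{B.4}
\]

\section{Evaluation of (4.2)}

We use two mean value theorems for a multiplicative function $F$ with
$0\le F(p^k)\le2$. First, with an absolute constant [15, Ch.~III.3],
\[
\sum_{n\le x}F(n)\ll\frac x{\log x}\exp\sum_{p\le x}\frac{F(p)}p .
\]
Second, if $F$ is fixed and $F(p)=\frac12+O(p^{-1/4})$, Wirsing's
theorem [16] gives
\[
\sum_{n\le x}F(n)\sim\frac{x}{\sqrt{\pi\log x}}
\prod_p(1-1/p)^{1/2}\sum_{k\ge0}\frac{F(p^k)}{p^k}.
\]

Put $T=N/\sqrt D$. Only $T>2$ matters, since positive elements of $G$
have size above 2, and all sums over $H$ below are so restricted. The
first theorem, with $F(D)=\xi^r\sigma(D)/D$, gives
\[
\sum_H\psi_HT^2\xi^r\le N^4\ell^{\xi-1+o(1)}
\qquad(0<\xi<1\text{ fixed}).\tag{C.1}
\]

Let $w_H=\psi_H$ when counting rigid tables, and $w_H=\psi_H^*$ when
counting atoms. Let $f$ be a fixed function of types, multiplicative
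over coprime orders, with $1\le f\le\infty$ and
$f(\Z/p)=2+O(p^{-1/4})$. Apply the second theorem to
$F(D)=D^{-1}\sum_{|H|=D}w_H/f(H)$. By partial summation, for any
continuous $\phi(T)=O(T)$ on $[2,\infty)$,
\[
\sum_H\frac{w_H\phi(T)}{f(H)}=\frac{N^4}{\sqrt{2\ell}}
\left(\mathfrak S(f)\int_0^{1/4}\phi(u^{-1/2})\,u\,du+o(1)\right),
\tag{C.2}
\]
where
\[
\mathfrak S(f)=\frac1{\sqrt\pi}\prod_p(1-1/p)^{1/2}
\sum_{H\text{ a $p$-group}}\frac{w_H}{|H|^2f(H)} .
\]

We may drop the restriction to $\K$ in the integrals (4.1), at a cost of
$O(N^4/\ell)$. Indeed $\sum_{D\le x}\sigma(D)\ll x^2$, while Lebesgue
measure on the matrices $\sqrt D\,g$ is $\zeta(2)D\,dD\,dg$. The cost is
thus bounded by a multiple of the volume of the irregular matrices.

\medskip\noindent\emph{Distribution of $\rho$.}
Define
\[
\nu_T(x)=\vol\{g\text{ positive}:|g|\le T,\ \rho(\theta(g))\le x\},
\qquad\beta(T)=\int_{a>0,\ a+1/a\le T}\frac{da}a .
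\]
The total mass is $\nu_T(1)=O(T^2)$. The condition $\rho\le x$ reads
$bc\le z$, where by (3.1), $z\log(1/z)\sim\pi^2x/3$ as $x\to0$. The
condition $|g|\le T$ implies $a+1/a\le T$ and $b,c\le T$. For small $z$,
the set $\{0<b,c\le T,\ bc\le z\}$ has area $z(1+\log(T^2/z))$. So for
each $\delta\in(0,\frac12)$ there is an $x_0>0$ with
\[
\nu_T(x)\le2\beta(T)(1+\delta\log T)\,x\qquad(x\le x_0,\ T>2).\tag{C.3}
\]
Conversely, let $2<T'<T$. If $a+1/a\le T'$ and $b,c$ are below a
suitable constant, then $g$ is balanced and $|g|\le T$. So the balanced
part of $\nu_T$ satisfies
\[
\nu_T^{\rm bal}(x)\ge(2\beta(T)-o(1))\,x\qquad(x\to0).\tag{C.4}
\]
By monotonicity in $T$, this is uniform on compact subsets of
$(2,\infty)$. We note also that
\[
\int_0^{1/4}\beta(u^{-1/2})\,u\,du
=\int_0^\infty\frac{da}{2a(a+1/a)^4}=\frac1{24}.\tag{C.5}
\]

\medskip\noindent\emph{Upper bound.}
Fix an integer $K$ and put $Q=K!$. Define
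\[
h_K(H)=h(H/QH)\prod_{p\mid D,\ p>K}(2-\lambda_p).
\]
There are finitely many possible groups $H_0/QH_0$, so (3.2) is uniform
over them. Reduce $x_0$ if necessary. Then (3.5) and (3.4) give, for
$\rho\le x_0$,
\[
\frac{s_{H_0}}{1-s_{H_0}}\ge v\rho,\qquad
v=(1-\delta)h_K(H_0)\ge\tfrac12 .
\]
For $r\ge2$, it follows that $\Phi_H\le(1+v\rho)^{-(2^r-2)}$ in this
range. This bound decreases in $\rho$, and its integral over
$(0,\infty)$ is
\[
\frac1{v(2^r-3)}=\frac1{v2^r}+O(4^{-r}).
\]
If $\rho>x_0$ or $r\le1$, then $\Phi_H=O_{x_0}(4^{-r})$, since
$s_{H_0}\ge\rho$. Once $y>K$ we have $2^rh_K(H_0)\ge h_K(H)$. Hence by
(C.3), the integral in (4.1) is at most
\[
\frac{2\beta(T)(1+\delta\log T)}{(1-\delta)h_K(H)}
+O_{K,\delta}(T^24^{-r}).
\]
By (C.1) the last term sums to at most $N^4\ell^{-3/4+o(1)}$. We sum the
first by (C.2), and then let $\delta\to0$ and $K\to\infty$.

Each Euler factor of $\mathfrak S(h_K)$ tends to that of
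$\mathfrak S(h)$, and the factors are $1+O(p^{-5/4})$ uniformly in $K$.
So $\mathfrak S(h_K)\to\mathfrak S(h)$. A rigid table has no inner
factorization. By (2.3) and (C.5), the count with $D>0$ is therefore at
most
\[
\big(2\,\mathfrak S(h)+o(1)\big)\frac{N^4}{24\sqrt{2\ell}}.\tag{C.6}
\]

\medskip\noindent\emph{Lower bound.}
Impose conditions a) and b) on $\Omega$. By (B.4) and (2.3), all but
$o(N^4/\sqrt\ell)$ of the tables counted by (4.1) are then rigid, and in
the coprime case are atoms.

Keep only the types $H=H_1\times\Z/n$ with $QH_1=0$ and $n$ a product of
distinct primes above $K$. For these put $h^K(H)=h(H_1)2^{\omega(n)}$,
where $\omega$ counts distinct prime factors. For other types put
$h^K=\infty$. Condition b) reads $\rho\le x_1$, where
$x_1=\ell^{-0.26+o(1)}$. For large $N$, (3.2) and (3.4) give in this
range
\[
s_{H_0}\le v\rho,\qquad v=(1+\delta)h^K(H_0)\ge1 .
\]
So $\Phi_H\ge(1-v\rho)_+^{2^r}$. This bound decreases in $\rho$, and
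\[
\int_0^{x_1}(1-vx)_+^{2^r}dx\ge\frac{1-e^{-2^rx_1}}{v(2^r+1)}
\ge\frac1{(1+\delta)h^K(H)}-4^{-r}-2^{-3r/2}x_1^{-1/2},
\]
where we used $e^{-u}\le u^{-1/2}$.

Take a continuous $\phi$ with compact support in $(2,\infty)$ and
$0\le\phi\le2(1-\delta)\beta$. By (C.4), for large $N$ the integral in
(4.1) is at least $\phi(T)$ times the last display. By (C.1), the two
subtracted terms sum to $o(N^4/\sqrt\ell)$, because
$2^{-3/2}-1+0.13<-\frac12$. Apply (C.2), and let $\delta\to0$,
$\phi\uparrow2\beta$ and $K\to\infty$. As before,
$\mathfrak S(h^K)\to\mathfrak S(h)$. So (C.6) is a lower bound as well.

\medskip
Allowing for both signs of $D$, and for the $O(N^3)$ matrices with a
zero entry or zero determinant, we obtain (4.2) with constant
$2\sqrt2\,\mathfrak S(h)$. By (3.2), the sum over $p$-groups in
$\mathfrak S(h)$ is $(1-p^{-5})^{-1}(1+(p+1)^2e_p)$ for $w=\psi$, and
$1+(p-1)^2e_p$ for $w=\psi^*$. This gives (4.3) and proves Theorem 1.

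\section{Evaluation of (5.1)}

Constants may now depend on $\mathcal R$, and $\kappa$ denotes a
positive one. The box defines a compact set $E\subset G$ on which $\rho$
stays away from 0 and 1. For large $N$ all the tables concerned are
regular, and the sum in (4.1) is
\[
\int_E\ \sum_{|H|\le x}\psi_H\Phi_H(\theta(g))\,dg,\qquad
x=N^2/|g|^2 .\tag{D.1}
\]
Put
\[
t_r=\frac{\ell_2^{\,r-1}}{(r-1)!}(1-\rho)^{2^r-2}.
\]
Uniformly on $E$,
\[
\sum_{r\ge1}t_r=\exp\big(\ell_3\ell_4/\log2+O(\ell_3)\big).\tag{D.2}
\]
For the lower bound, take the term with $\ell_3\le2^r<2\ell_3$. For the
upper bound, use $\sum1/(r-1)!=e$ and maximize $r\ell_3-\kappa2^r$.

By Appendix B we may assume $m\le Y$ and $r\ge1$. If $2^r>\ell_2^2$,
then $\Phi_H\le e^{-\kappa\ell_2^2}$, so these $r$ are negligible in
(D.1). They are negligible in (D.2) for the same reason.

For the other $r$ we use the Sathe--Selberg theorem [15, Ch.~II.6]. It
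says that the number of products of $r$ distinct primes up to $z$ is
asymptotic to
\[
\frac z{\log z}\,\frac{(\log\log z)^{r-1}}{(r-1)!},
\]
uniformly for $r=o(\log\log z)$. For us $z=x/m$, so $\log z\sim2\ell$.
Applying the same theorem to $z/p$ and $r-1$ shows that only a fraction
$O(r\ell_3/\ell_2)=o(1)$ of these products have a prime factor $p\le y$;
for $r=1$ this is trivial. For the rest, $\sigma(n)\sim n$. Hence,
uniformly,
\[
\sum_{\substack{n=q_1\cdots q_r\le x/m\\ y<q_1<\dots<q_r}}\sigma(n)
\sim\frac{x^2}{4m^2\ell}\,\frac{\ell_2^{\,r-1}}{(r-1)!}.\tag{D.3}
\]
The types with $m=1$ therefore contribute
\[
(1+o(1))\int_E\frac{x^2}{4\ell}\sum_rt_r\,dg\tag{D.4}
\]
to (D.1). When $m=1$, a factorization that is not inner has a factor of
determinant 1, which balance excludes. So the tables counted by (D.4)
are rigid. All but $O(N^4/y)$ of them are coprime, and hence are atoms.

It remains to discard $m>1$. The group $H_0$ has the quotient
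$\prod_{p\mid m}\Z/p$. By (3.5) and the second inequality of (3.4),
\[
1-s_{H_0}\le(1-\rho)e^{-\kappa\omega(m)} .
\]
Put $z_r=e^{-\kappa(2^r-2)}$. A prime above $y$ that divides $m$ does so
at least twice, and $\sum_{p\le y}1/p=O(\ell_3)$. By (D.3), the types
with given $r$ and $m>1$ contribute to the integrand of (D.1)
\[
\ll\frac{x^2}{\ell}\,t_r\sum_{m>1}\frac{\sigma(m)}{m^2}z_r^{\omega(m)}
\ll\frac{x^2}\ell\,t_r\big(e^{O(z_r\ell_3)}-1\big).
\]
If $2^r>\sqrt{\ell_3}$, the last factor is uniformly $o(1)$. The
remaining $r$ contribute in all at most
\[
\frac{x^2}\ell\exp\big(\ell_3\ell_4/(2\log2)+O(\ell_3)\big),
\]
which is negligible by (D.2).

Thus (D.4) is the asymptotic number of rigid tables, and of atoms. The
number of all tables under consideration is asymptotic to their volume,
$\int_E\frac12\zeta(2)x^2\,dg$. The measure $x^2\,dg$ is proportional to
Lebesgue measure on the matrices of size 1, that is, to
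$\gamma(1-\gamma)\,dP_A\,dP_B\,d\gamma$. Dividing gives (5.1), and (D.2)
gives (5.2). This proves Theorem 2.

\end{document}
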